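\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TL}{\mathcal{T}_L}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\done}{\hfill$\square$}

\title{\textbf{Identifiability of degradation severities with curved signatures: exact residual ambiguity with and without intervention labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensor pattern of a degradation mechanism can change shape as damage grows. Its signature is then a curve and not a ray. This paper determines which severities a condition-monitoring record identifies when $K$ unknown analytic signatures add and only some mechanisms, possibly none, are labelled by seeded-fault tests. Three acquisition conditions are used: (i) healthy data that remove nuisance effects; (ii) signatures with independent tangents and a one-to-one sum; and (iii) passive severities that fill an open set reaching the healthy state. Neither statistical independence nor genericity is assumed. Theorem~1 gives all explanations of the record near the healthy state, for any number of sensors. Ambiguity has exactly two sources. The first is a flat core: $m$ mechanisms whose signatures span only $m$ sensor dimensions. Straight signatures belong to this case. The second is an Abel exchange: $m$ unlabelled signatures that are abelian integrals on one canonical algebraic curve of genus $m+1$. Theorem~2 shows that, without a flat core, the ambiguity is finite unless one of two explicit configurations occurs. A necessary and sufficient condition for recovering each severity follows. With $K\geq2$ mechanisms and $K$ sensors, guaranteed recovery of all severities needs all $K$ labels. With one more sensor it may need none. For quadratic signatures without a flat core, no label is needed exactly when no two quadratic coefficients are parallel.
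\end{abstract}

\section*{Nomenclature}

{\footnotesize
\renewcommand{\arraystretch}{1.2}
\noindent\begin{tabularx}{\textwidth}{@{}p{0.2\textwidth}X@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$p,K$ & Numbers of sensors and of mechanisms\\
$L,U,q$ & Labelled set, its complement, and $q=|U|$\\
$l,\mu,S$ & Severity vector, its passive law, and the support of that law\\
$f_k,C_k,a_k,A$ & Signature, its unparametrized curve, its initial tangent, and $A=[a_1\cdots a_K]$\\
$F,M,E(l)$ & Sum of the signatures, its image near the healthy state, and the tangent space at $F(l)$\\
$V_J,N$ & Linear span of the curves $C_j$ with $j\in J$, and the flat core\\
$\TL,T$ & Decompositions of $M$ that keep the labelled curves, and the change of severities\\
$X,\omega_X,\omega,H$ & Algebraic curve, its dualizing sheaf, a vector-valued differential, and a hyperplane\\
$[v],h^0,\chi$ & Direction of a vector, dimension of a space of global sections, and Euler characteristic\\
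\bottomrule
\end{tabularx}
}

\section{Introduction}

A monitored machine usually degrades in several ways at once. Its sensors show the combined effect, whereas a repair addresses one mechanism. A seeded-fault test isolates a mechanism, but such tests are expensive and some cannot be run safely. It is therefore important to know which severities are already determined by data from ordinary operation, and which tests are really needed.

BahooToroody and Abaei \cite{BA} answered this question when each mechanism moves the sensor vector along a fixed direction. They described all explanations of a partially labelled record. Their answer is restrictive. The trend of an unlabelled mechanism is guaranteed only if all other mechanisms are labelled, and even a labelled mechanism can absorb part of an unlabelled one. A fixed direction, however, requires all sensors to follow the same severity law. If a pressure drop accelerates while a temperature rises steadily, the signature bends. Each mechanism then contributes an unknown function, which enlarges the model. The bending also leaves a trace in the shape of the passive data.

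Two strands of earlier work bear on this situation. The first concerns additive decoders in representation learning. Lachapelle et al.~\cite{Lach} proved that the summands of an additive map are identifiable if their first and second derivatives are jointly linearly independent. For $K$ scalar severities this requires at least $2K$ sensors. Brady et al.~\cite{Brady} and Matthes et al.~\cite{Matthes} extended conditions of this kind to interacting factors. These conditions are sufficient. They do not describe the alternative explanations that exist when they fail.

The second strand concerns translation manifolds, which are sums of curves. Lie \cite{Lie} showed that a nondegenerate surface in three-space with two such representations comes from a plane quartic, and that a pair of conics gives infinitely many representations. Agostini et al.~\cite{Theta} give a modern account. Wirtinger \cite{Wirt} and Little \cite{Little} extended the first statement to hypersurfaces; see also Pereira and Pirio \cite[Section~4.4]{PP}. These theorems concern codimension one and assume a nondegenerate hypersurface with two wholly distinct representations. A monitoring problem need not have any of these properties.

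The aim here is the complete ambiguity set for curved signatures, with any number of sensors and any label set. Theorem~1 gives this set. Theorem~2 determines when it is infinite. Corollary~1 turns Theorem~1 into an exact criterion for each severity, and Corollaries~3 and~4 evaluate the criterion in closed form for two common models. Table~\ref{tab:prior} separates these results from their closest predecessors. The classical converse of Abel's theorem is used as a tool and is stated in Section~3.

\begin{table}[!htbp]
\centering
\caption{The results of this paper and the closest earlier work.}
\label{tab:prior}
{\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}p{0.22\textwidth}p{0.30\textwidth}X@{}}
\toprule
\textbf{Result} & \textbf{Closest earlier work} & \textbf{What is added}\\
\midrule
Theorem 1: ambiguity set & Straight signatures \cite{BA}; nondegenerate hypersurfaces \cite{Lie,Wirt,Little,PP} & Arbitrary analytic signatures in any codimension, with labels, and with no curvature or general-position hypothesis\\
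Theorem 2: finite or infinite ambiguity & Two curves in three-space \cite{Lie,Theta} & Any number of curves and sensors; a uniform bound in the finite case\\
Corollaries 1 and 2: recovery & Sufficient condition needing $p\geq2K$ \cite{Lach} & A necessary and sufficient condition for each mechanism\\
Corollaries 3 and 4: explicit models & Label ladder for straight signatures \cite{BA} & Exact label requirements; recovery without labels at $p=K+1$\\
\bottomrule
\end{tabularx}
}
\end{table}

\section{Monitoring record, curved signatures and hypotheses}

The sensor vector $x\in\R^p$ at operating condition $w$ in session $u$ is
\begin{equation}
x=F(l)+B\,g(w)+c_u+\varepsilon,
\qquad
F(l)=\sum_{k=1}^K f_k(l_k).
\label{eq:model}
\end{equation}
Here $l_k\geq0$ is the severity of mechanism $k$ and $f_k$ is its unknown signature. The known condition basis $g$, its coefficients $B$, the offsets $c_u$ and the noise $\varepsilon$ are as in \cite{BA}, where $f_k$ takes values on a ray.

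\paragraph{H0 (healthy anchors).}
Each session includes observations with $l=0$. The differences of $g(w)$ between healthy observations from a common session span the space in which $g$ takes values. The noise is independent of $(l,w)$. It has one law in all sessions, a fixed location, and a characteristic function without zeros.

\medskip
This is hypothesis LL0 of \cite{BA}. The healthy data determine $B$, then the offsets, and then the noise law. Deconvolution gives the law of $F(l)$ \cite[Lemma~A.1]{BA}. That argument does not use the form of $F$, so the nuisance terms play no further part.

\paragraph{H1 (signatures and labels).}
Each $f_k$ is real analytic near an interval $[0,\bar l_k]$ with $\bar l_k>0$, and $f_k(0)=0$. On the box $\prod_k[0,\bar l_k]$, the map $F$ is injective and has injective differential. In particular, the vectors $a_k=f_k'(0)$ are independent. For each $k\in L$, a test with all other mechanisms healthy records $f_k$ over an initial interval of measured severities.

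\paragraph{H2 (passive variation).}
The pooled passive law $\mu$ of $l$ has support $S$ in the box, and $0$ lies in the closure of the interior of $S$.

\medskip
The severities may be strongly dependent. For example, $S$ may be a narrow cone in which no mechanism ever occurs alone.

An \emph{explanation} is a system of $K$ signatures and a passive law satisfying H1 and H2. One explanation is fixed as the reference, and tildes mark another. They are \emph{equivalent} if their labelled signatures agree near zero and their passive signal laws agree on a neighbourhood of the origin. Explanations of the same full record are equivalent, so every uniqueness result below applies to them. Proposition~1 extends the conclusions to the whole observed range and replaces the severity sweep by a single test.

Curves and manifolds are understood as germs at the origin. Let $C_k$ be the curve traced by $f_k$, and let $M=C_1+\dots+C_K$ be the $K$-dimensional analytic manifold traced by $F$. A \emph{decomposition} of $M$ is an unordered set of $K$ smooth analytic curves through the origin, with independent tangents and with sum $M$. The set of decompositions containing $C_k$ for every $k\in L$ is denoted by $\TL$. Numbering and parametrizing the curves of a decomposition gives a sum map $\tilde F$ and an analytic change of severities $T=\tilde F^{-1}\circ F$. Labelled curves always keep their numbers and parameters.

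Write $V_J$ for the linear span of the curves $C_j$, $j\in J$, and put $E(l)=\spn\{f_k'(l_k):1\leq k\leq K\}$. Mechanism $k$ is \emph{flat} if $f_k''(l_k)\in E(l)$ for all $l$ near $0$. The flat mechanisms form the \emph{flat core} $N$. It can be found from ranks alone.

\paragraph{Lemma 1 (flat core).}
The set $N$ is the largest set $J$ with $\dim V_J=|J|$. Moreover, $V_N=\bigcap_l E(l)$, so $V_N$ depends only on $M$. Let $\pi:\R^p\to\R^p/V_N$ be the projection. The curves $\pi C_k$, $k\notin N$, have independent tangents and an empty flat core, and $M=\pi^{-1}\bigl(\sum_{k\notin N}\pi C_k\bigr)$.

\paragraph{Proof.}
Put $W=\bigcap_lE(l)$, over a small cube about $0$. If $k$ is flat, then $E(l)$ does not change with $l_k$. Thus $f_k'(t)\in W$ for all small $t$, and $V_N\subseteq W$. Conversely, write $v\in W$ as $\sum_j\beta_j(l)f_j'(l_j)$. Differentiation in $l_k$ gives $\beta_kf_k''\in E(l)$. By analyticity, $\beta_k\equiv0$ for $k\notin N$. Hence $W\subseteq\spn\{a_k:k\in N\}\subseteq V_N$, and $V_N=W$ has dimension $|N|$.

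If $\dim V_J=|J|$, the vectors $f_j'(l_j)$, $j\in J$, span $V_J$, so $J\subseteq N$. The projected tangents are independent because $V_N$ is spanned by the remaining tangents. No projected curve is flat, because $V_N\subseteq E(l)$. Finally, the flat curves sum to a neighbourhood of $0$ in $V_N$, which gives the formula for $M$. \done

\section{Explanations that reproduce the record}

The second source of ambiguity is algebraic. Let $X$ be a reduced complex projective curve, possibly singular or reducible. Its dualizing sheaf $\omega_X$ consists of the meromorphic differentials $\eta$ on the normalization such that, at every point $P$,
\begin{equation}
\sum_{\text{branches at }P}\operatorname{Res}(\varphi\eta)=0
\qquad\text{for all }\varphi\in\OO_{X,P}.
\label{eq:res}
\end{equation}
Local rings are taken in the analytic sense. Duality gives $h^0(\omega_X)=h^1(\OO_X)$ and $\chi(\omega_X)=-\chi(\OO_X)$ \cite[Section~5.2]{Conrad}. The following result is classical; see Griffiths \cite{Griff}, Henkin and Passare \cite{HP} and \cite[Chapter~4]{PP}.

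\paragraph{Theorem A (Abel's theorem and its converse).}
Let $n$ smooth holomorphic arcs $\gamma_i$ cross a hyperplane $H\subset\PP^m$, $m\geq2$, transversally at distinct points. Let $\eta_i\not\equiv0$ be a holomorphic differential on $\gamma_i$. The sum $\sum_i\int^{\gamma_i\cap H'}\eta_i$ is constant for hyperplanes $H'$ near $H$ if and only if the arcs lie on a reduced algebraic curve $X$ of degree $n$ and the $\eta_i$ are restrictions of one global section of $\omega_X$.

\paragraph{Definition 1 (Abel exchange).}
Let $V$ be a real vector space of dimension $m+1\geq3$. An Abel exchange in $V$ consists of the following data, all defined over $\R$.
\begin{enumerate}
\item[(a)] A reduced connected curve $X$ of degree $2m$ in the space $\PP(V_\C)$ of complex directions.
\item[(b)] A $V_\C$-valued differential $\omega$ on $X$ that is locally $v\,\eta$, where $v(P)$ is a holomorphic nonzero vector in the direction $P$ and $\eta$ generates $\omega_X$.
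\item[(c)] A hyperplane $H$ that cuts out on $X$ a divisor $P_1+\dots+P_m+Q_1+\dots+Q_m$ of smooth real points. The $P_j$ are linearly independent, and so are the $Q_i$. A $P_j$ may equal a $Q_i$.
\end{enumerate}
The exchange replaces the curves $C_j$ by the curves $\tilde C_i$, where
\begin{equation}
C_j=\Bigl\{\int_{P_j}^{P}\omega\Bigr\},
\qquad
\tilde C_i=\Bigl\{-\int_{Q_i}^{Q}\omega\Bigr\},
\label{eq:exchange}
\end{equation}
and $P$ and $Q$ run over nearby real points of $X$. A set $J$ of mechanisms outside $N$ is \emph{exchangeable} if its projected curves form one side of an exchange in a subspace of $\R^p/V_N$.

\medskip
Condition (b) says that $\omega$ is an isomorphism $\OO_X(1)\to\omega_X$. Thus $X$ is a canonical Gorenstein curve of arithmetic genus $m+1$. The tangent direction of $C_j$ at the point $\int_{P_j}^P\omega$ is $P$ itself.

\paragraph{Theorem 1 (exact ambiguity set).}
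Under H0, H1 and H2, the members of $\TL$ are exactly the systems obtained as follows.
\begin{enumerate}
\item[(i)] Project the curves $C_k$, $k\notin N$, to $\R^p/V_N$. Apply Abel exchanges to pairwise disjoint subsets of $U\setminus N$, possibly to none.
\item[(ii)] Lift the resulting curves to analytic curves through $0$ in $\R^p$. Labelled curves keep their original lifts. The other lifts are arbitrary.
\item[(iii)] Replace the curves $C_k$, $k\in N\cap U$, by arbitrary analytic curves in $V_N$, keeping the $|N|$ tangents in $V_N$ independent.
\end{enumerate}
The signature systems of equivalent explanations are exactly the members of $\TL$, numbered and parametrized so that
\begin{equation}
T(l)\geq0\qquad\text{for all }l\in S\text{ near }0.
\label{eq:pos}
\end{equation}
Near $0$, the alternative passive law is the image of $\mu$ under $T$.

\medskip
If all signatures are straight, then every mechanism is flat and only (iii) remains. For straight alternatives, $T$ is linear and Eq.~\eqref{eq:pos} is the nonnegativity constraint of \cite[Theorem~1]{BA}, imposed near the healthy state. The proof of Theorem~1 uses one local fact.

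\paragraph{Lemma 2 (generators).}
A generator $\eta$ of $\omega_X$ at $P$ has no zero on any branch at $P$. If $P$ is singular, then $\eta$ has a pole on every branch.

\paragraph{Proof.}
Let $t$ be a parameter on one branch. The differentials $dt$ and $t\,dt$, extended by zero to the other branches, satisfy Eq.~\eqref{eq:res}. They therefore equal $\varphi\eta$ and $\varphi_1\eta$ with $\varphi,\varphi_1\in\OO_{X,P}$. So $\eta$ has no zero on this branch. If it has no pole there either, then $\varphi(P)\neq0$. Since $\varphi$ vanishes on every other branch, there is no other branch. Also $t=\varphi_1/\varphi\in\OO_{X,P}$, so $P$ is smooth. \done

\paragraph{Proof of Theorem 1.}
\emph{Step 1: the record determines $M$.}
For equivalent explanations, the supports $F(S)$ and $\tilde F(\tilde S)$ agree near $0$. Both maps are injective on compact boxes, so small signals come from small severities. By H2, $\tilde M$ contains open pieces of $M$ arbitrarily close to $0$. Analyticity and equality of dimensions give $\tilde M=M$. The alternative curves thus form a member of $\TL$, the map $T$ carries $\mu$ to $\tilde\mu$ near $0$, and Eq.~\eqref{eq:pos} holds.

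Conversely, take a member of $\TL$ satisfying Eq.~\eqref{eq:pos} and a small box on which H1 holds for it. Transport by $T$ the part of $\mu$ in a sufficiently small neighbourhood of $0$. Put any remaining mass at the far corner of the box. This gives an equivalent explanation. If $S$ is small enough, no mass remains and the whole passive laws agree.

By Lemma~1, every decomposition of $M$ has $|N|$ curves in $V_N$, and its other curves project to a decomposition of $\pi M$. Conversely, lifts of a decomposition of $\pi M$, together with $|N|$ curves in $V_N$ with independent tangents, have a $K$-dimensional sum inside $M$. That sum is $M$. It remains to prove the theorem when $N$ is empty. By Lemma~1, no decomposition then has a flat curve.

\medskip
\emph{Step 2: reduction to hypersurfaces.}
Take a second decomposition. Write $T_{ij}=\partial T_i/\partial l_j$, and write $T^{ji}$ for the entries of the inverse matrix. Join reference index $j$ to alternative index $i$ when $T_{ij}\not\equiv0$. Call the connected components of this bipartite graph \emph{blocks}. Since the matrix is invertible, each block $(J,\tilde J)$ has $|J|=|\tilde J|=m$. Setting the severities outside $J$ to zero gives
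\begin{equation}
\sum_{j\in J}f_j(l_j)=\sum_{i\in\tilde J}\tilde f_i\bigl(T_i(l_J)\bigr).
\label{eq:block}
\end{equation}
If $m=1$, the two curves coincide. Suppose that $m\geq2$, and restrict all indices to this block.

Let $E_J(l)$ be the span of the vectors $f_j'$, which is also the span of the $\tilde f_i'$. Let $n_j$ and $\tilde n_i$ be the classes of $f_j''$ and $\tilde f_i''$ modulo $E_J(l)$. Differentiating Eq.~\eqref{eq:block} twice gives $\delta_{jk}n_j=\sum_iT_{ij}T_{ik}\tilde n_i$. Multiplication by the inverse matrix yields
\begin{equation}
T^{ji}\,n_j=T_{ij}\,\tilde n_i .
\label{eq:key}
\end{equation}
This is the usual identity behind uniqueness of simultaneous diagonalization \cite{Harsh}. Call $l$ \emph{general} if all $n_j$, all $\tilde n_i$ and all entries $T_{ij}$ on edges are nonzero. No curve is flat, so general points are open and dense near $0$.

At a general point, Eq.~\eqref{eq:key} and connectedness show that all $n_j$ are parallel. The space $V(l)=E_J(l)+\R f_j''(l_j)$ therefore has dimension $m+1$ and does not depend on the choice of $j$. To differentiate it in $l_k$, use the basis formed by all first derivatives and one $f_j''$ with $j\neq k$. The derivative of each basis vector is $0$ or $f_k''$, and lies in $V(l)$. Hence $V(l)$ is locally a constant space $V$. By analyticity, all $2m$ curves lie in $V$, and $V=V_J$.

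\medskip
\emph{Step 3: the tangent directions lie on an algebraic curve.}
This step follows the classical treatment of hypersurfaces \cite{Little,PP}. Fix a general point. The arcs $\gamma_j=[f_j']$ and $\tilde\gamma_i=[\tilde f_i']$ cross the hyperplane $H(l)=\PP E_J(l)$ of $\PP V$ transversally, because $n_j$ and $\tilde n_i$ are nonzero. The $2m$ crossing points are distinct. Indeed, suppose that $f_j'$ is parallel to $\tilde f_i'$. Then $T_{i'j}=0$ for $i'\neq i$, and $T^{j'i}=0$ for $j'\neq j$. By Eq.~\eqref{eq:key}, also $T_{ij'}=0$ for $j'\neq j$. The pair $(j,i)$ would be a block by itself.

Intersecting a nearby hyperplane with the arcs $\gamma_j$ recovers $l_J$. So $l_J\mapsto H(l)$ is a local diffeomorphism onto an open set of real hyperplanes. Equation~\eqref{eq:block} now says that the integrals of $df_j$ and $-d\tilde f_i$ up to a moving hyperplane have constant sum. This persists for complex hyperplanes.

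Apply Theorem~A after composing with any linear form that is nonzero at the $2m$ points. Such forms span $V^*$. The curve $X$ obtained is always the Zariski closure of the arcs, since that closure already has degree at least $2m$. This gives a $V_\C$-valued differential $\omega$, with coordinates in $H^0(\omega_X)$, such that
\begin{equation}
df_j=\gamma_j^*\omega,\qquad d\tilde f_i=-\tilde\gamma_i^*\omega .
\label{eq:pull}
\end{equation}
Every component of $X$ contains one of the arcs. Hence $X$ and $\omega$ are real, $\omega$ is not identically zero on any component, and the value of $\omega$ at $P$ lies in the direction $P$. The last property means that $\omega\in H^0(\omega_X(-1))$.

\medskip
\emph{Step 4: the curve is canonical.}
Let $\Gamma=X\cap H(l)$. By B\'ezout's theorem, it consists of the $2m$ crossing points, and $X$ is smooth there. Let $h(r)$ be the number of independent conditions that $\Gamma$ imposes on forms of degree $r$. Then $h(1)=m$.

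A relation $\sum_j\beta_jf_j'\otimes f_j'=\sum_i\tilde\beta_i\tilde f_i'\otimes\tilde f_i'$ is equivalent to $T_{ij}\beta_j=T^{ji}\tilde\beta_i$ for all $i,j$. By Eq.~\eqref{eq:key}, it forces $\beta_jn_j=\tilde\beta_i\tilde n_i$ along every edge. The block is connected, so these relations form a space of dimension at most one. Thus $h(2)\geq2m-1$. The Hilbert function of a finite set increases strictly until it reaches the number of points. Hence $h(r)=2m$ for $r\geq3$.

Castelnuovo's genus count now applies. Let $\xi=0$ be the equation of $H(l)$. For a section $\sigma$ of $\omega_X(1-r)$ and a form $G$ of degree $r$, the residues of $G\sigma/\xi$ on $\Gamma$ sum to zero, by the residue theorem and Eq.~\eqref{eq:res}. The sections vanishing on $\Gamma$ are the multiples of $\xi$. Therefore
\[
h^0(\omega_X(1-r))-h^0(\omega_X(-r))\leq2m-h(r).
\]
Since $h^0(\omega_X(-r))=0$ for large $r$, it follows that $h^0(\omega_X(-1))\leq1$ and $h^0(\omega_X)\leq m+1$.

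The first bound shows that $X$ is connected, because $\omega$ could otherwise be rescaled on one connected component. The coordinates of $\omega$ are independent, since the curves span $V$. So the second bound is an equality and $\chi(\OO_X)=-m$. Consequently $\chi(\OO_X(1))=m=\chi(\omega_X)$. The injective map $\omega:\OO_X(1)\to\omega_X$ has a cokernel of finite length, and that length is zero. This proves (a) and (b) of Definition~1.

\medskip
\emph{Step 5: return to the healthy state.}
The point $l=0$ need not be general. However, $\gamma_j$ maps a complex disc about $0$ into $X$ and lifts to the normalization, and Eq.~\eqref{eq:pull} holds on that disc. Let $e\geq1$ be the ramification index at $0$, and let $o$ be the order of $\omega$ at the image point. Since $a_j\neq0$, we have $e(o+1)-1=0$. Thus $e=1$ and $o=0$. By Lemma~2, $P_j=[a_j]$ is a smooth point of $X$, and $C_j$ is given by Eq.~\eqref{eq:exchange}. The same holds for $Q_i=[\tilde f_i'(0)]$ and $\tilde C_i$.

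Let $l\to0$ through general points. The points of $X\cap H(l)$ tend to the $P_j$ and $Q_i$. Suppose that $H=H(0)$ contained a component of $X$. Since $X$ is connected and spans $\PP(V_\C)$, a component inside $H$ would meet a component not inside $H$ at a singular point. By Hurwitz's theorem on the latter component, points of $X\cap H(l)$ would tend to this singular point, which is impossible. So $H$ contains no component, and it cuts out the limit divisor $\sum P_j+\sum Q_i$. Every block with $m\geq2$ is therefore an Abel exchange.

\medskip
\emph{Step 6: labelled curves are not exchanged.}
No curve lies on both sides of an exchange. Otherwise, comparison of tangent directions in Eq.~\eqref{eq:exchange} would give $\int_{P_j}^P\omega=-\int_{P_j}^P\omega$ for all $P$ near $P_j$. If two decompositions share a curve $C_j=\tilde C_i$, then $T_{ij}(0)\neq0$, so $j$ and $i$ lie in one block. That block must have size one. This proves that every member of $\TL$ has the stated form.

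\medskip
\emph{Step 7: every exchange preserves the sum.}
Move the points $P_j$ slightly along the real curve. They span a real hyperplane near $H$. Its residual intersection with $X$ has exactly one point near each $Q_i$, and uniqueness makes that point real. By Theorem~A, the sum of the $2m$ integrals of $\omega$ is locally constant on the transversal complex hyperplanes near $H$. These form a connected dense set, so by continuity the sum is zero for all hyperplanes near $H$. Thus $\sum C_j\subseteq\sum\tilde C_i$, and the reverse inclusion follows by symmetry. Both sets of tangents are bases of the same space. An exchange therefore turns a decomposition into a decomposition. \done

\medskip
Two explicit configurations account for all infinite ambiguity outside the flat core.

\paragraph{Definition 2 (flexible configurations).}
A \emph{rational group} is a set of $d\geq2$ curves
\begin{equation}
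s\longmapsto\int_{s_j}^{s}\frac{v_0+tv_1+\dots+t^dv_d}{\rho(t)}\,dt,
\qquad j=1,\dots,d.
\label{eq:group}
\end{equation}
The vectors $v_0,\dots,v_d$ are independent, $\rho$ is a real polynomial of degree at most $d+2$, and the $s_j$ are distinct real numbers with $\rho(s_j)\neq0$.

A \emph{Riccati pair} is a pair of curves $t\mapsto tv_j+\phi_j(t)v_0$, $j=1,2$. The vectors $v_0,v_1,v_2$ are independent, the $\phi_j$ are nonlinear and vanish at $0$, and for some real constants
\begin{equation}
\phi_1''=\lambda(\phi_1')^2+\alpha_1\phi_1'+\beta_1,
\qquad
\phi_2''=-\lambda(\phi_2')^2+\alpha_2\phi_2'+\beta_2 .
\label{eq:riccati}
\end{equation}

\paragraph{Theorem 2 (finite or infinite ambiguity).}
Assume H1, $N=\varnothing$ and $q\geq1$.
\begin{enumerate}
\item[(a)] If some member of $\TL$ has a rational group or a Riccati pair among its unlabelled curves, then $\TL$ is uncountable. Otherwise $\TL$ has at most $(3q)^{2q}$ members.
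\item[(b)] Suppose that $f_k''(0)\notin\col A$ for every $k$. The initial directions of the reference are a limit of those of other members of $\TL$ if and only if the reference itself has a rational group or a Riccati pair among its unlabelled curves.
\end{enumerate}

Appendix~A gives the proof. When $N$ is not empty, the theorem applies to the projected system.

\section{Recovery of individual severities}

The severity of mechanism $k$ is \emph{recoverable} if, in every equivalent explanation, some coordinate $T_i$ is a strictly increasing function of $l_k$ alone. For $k\in L$ this forces $T_k=l_k$, because $T$ fixes the $k$th axis. For $k\in U$ it means that the ordering of states by severity is determined, up to the arbitrary numbering of the unlabelled mechanisms. Recovery is \emph{guaranteed} if it holds for every passive law satisfying H2. The results of this section assume H0, H1 and H2 and are proved in Appendix~B.

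\paragraph{Corollary 1 (exact recovery criterion).}
\begin{enumerate}
\item[(a)] For $k\notin N$, recovery is guaranteed if and only if $k$ belongs to no exchangeable subset of $U\setminus N$.
\item[(b)] For $k\in N$, recovery is guaranteed if and only if either $U=\varnothing$, or $U=\{k\}$ and $\dim V_{N\setminus\{k\}}=|N|-1$.
\end{enumerate}

For straight signatures, part (b) agrees with \cite[Corollaries~1 and~4]{BA}. The restrictions found there are thus properties of the flat core. Outside the core, several simple conditions exclude an exchange.

\paragraph{Corollary 2 (certificates).}
Let $k\notin N$. Each of the following guarantees recovery of its severity and of the curve $\pi C_k$:
\begin{enumerate}
\item[(a)] $k$ is labelled, whatever the status of the other mechanisms;
\item[(b)] $\dim\pi V_J\geq|J|+2$ for every $J\subseteq U\setminus N$ with $k\in J$ and $|J|\geq2$;
\item[(c)] the directions $[\pi f_k'(t)]$ lie on no algebraic curve of degree at most $2q$;
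\item[(d)] $\pi f_k''(0)$ is a multiple of $\pi a_k$.
\end{enumerate}

\paragraph{Corollary 3 (quadratic signatures).}
Let $f_k(t)=ta_k+t^2b_k$ and $N=\varnothing$. Recovery of an unlabelled mechanism $k$ is guaranteed if and only if $b_k$ is parallel to no $b_j$ with $j\in U\setminus\{k\}$.

\medskip
The competing signatures in Corollary~3 are arbitrary analytic curves. The condition $N=\varnothing$ holds whenever every $b_k$ lies outside $\col A$. In $\R^{K+1}$, the choice $a_k=e_k$ and $b_k=e_{K+1}+ke_1$ therefore needs no labels. In this dimension all second derivatives are parallel modulo the tangent space, so Eq.~\eqref{eq:key} alone does not separate the mechanisms.

\paragraph{Corollary 4 (one nonlinear channel).}
Let $f_k(t)=ta_k+\phi_k(t)v$, where $v\notin\col A$, $\phi_k(0)=\phi_k'(0)=0$ and $\phi_k\not\equiv0$. Say that $k$ has \emph{index} $\lambda$ if $\phi_k''=\lambda(\phi_k')^2+\alpha\phi_k'+\beta$ for some constants $\alpha,\beta$. Recovery of an unlabelled mechanism fails to be guaranteed exactly when it has an index $\lambda$ and another unlabelled mechanism has index $-\lambda$. If $K_\lambda$ mechanisms have index $\lambda$, the least number of labels that guarantees recovery of all severities is
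\begin{equation}
\max(K_0-1,0)+\sum_{\lambda>0}\min(K_\lambda,K_{-\lambda}).
\label{eq:labels}
\end{equation}

Up to affine terms, the responses of index zero are the quadratic and exponential ones. At most one such mechanism may be left unlabelled in this model, even if the exponential rates differ.

\paragraph{Proposition 1 (whole range and single tests).}
Consider an equivalent explanation that reproduces the whole passive signal law, so that $T=\tilde F^{-1}\circ F$ is defined on all of $S$.
\begin{enumerate}
\item[(a)] Let $S$ be the closure of a connected open set. If $T_i$ depends on $l_k$ alone near $0$, then it is a strictly increasing function of $l_k$ alone on all of $S$.
\item[(b)] Let $N=\varnothing$, let $l_*e_k$ lie in the closure of the interior of $S$, and let $f_k'(l_*)\notin\col A$. If an alternative signature passes through the single point $f_k(l_*)$, then its curve is $C_k$.
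\end{enumerate}

\section{Examples with two mechanisms and three sensors}

In each example the severities range over a sufficiently small box and the passive law satisfies H2.

\paragraph{Example 1 (a third sensor in place of calibration).}
In \cite{BA}, labelled cooler fouling has direction $(8,0)$ and unlabelled filter clogging has direction $(1,1)$. The fouling severity is ambiguous there. Add a sensor that responds quadratically to fouling:
\[
f_1(t)=(8t,0,t^2),\qquad f_2(t)=(t,t,0).
\]
Now $N=\{2\}$. Fouling is recovered by Corollary~2(a), and the clogging trend by Corollary~1(b). The analyst does not need to know that clogging leaves the new sensor unchanged.

\paragraph{Example 2 (a continuum of explanations).}
Let $f_1(t)=(t,0,e^t-1)$ and $f_2(t)=(0,t,e^t-1)$, with no labels. This is a Riccati pair with $\lambda=0$. For each $\kappa\neq0$, the curves
\[
\bigl(\log(1+s),\,\log(1+\kappa s),\,(1+\kappa)s\bigr),
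\qquad
\bigl(\log(1+t),\,\log(1-t/\kappa),\,(1-1/\kappa)t\bigr)
\]
sum to the same surface $x_3=e^{x_1}+e^{x_2}-2$. Equation~\eqref{eq:pos} decides which of them a given passive support allows.

\paragraph{Example 3 (exactly two explanations).}
Put $G(t)=(t,\,t^2,\,3t^5-25t^3)$. By Newton's identities, the values of $G$ at the four roots of $t^4-5t^2-\alpha t-\beta$ sum to $(0,10,0)$ for all $\alpha$ and $\beta$. One such polynomial has the roots $\pm1,\pm2$. Hence the two systems
\begin{align*}
f_1(t)&=G(1+t)-G(1), & f_2(t)&=G(2+t)-G(2),\\
\tilde f_1(t)&=G(-1)-G(-1-t), & \tilde f_2(t)&=G(-2)-G(-2+t)
\end{align*}
have the same sum. The flat core is empty. The directions $[G'(t)]$ fill an irreducible quartic, which fixes the data of any exchange. There is therefore no third decomposition. Comparison of tangents gives
\[
T(l)=(3l_1+4l_2,\ 2l_1+3l_2)+O(|l|^2),
\]
so Eq.~\eqref{eq:pos} holds for every passive law. A small change in the direction $(1,-1)$ means that one mechanism worsens under the first explanation and that both improve under the second. Each explanation is isolated, so a search near one fitted model would not reveal the other. Labelling either mechanism removes the ambiguity.

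\section{Implications for diagnosis and for the choice of tests}

Following \cite{BA}, a record is sufficient for a decision if all its explanations give the same decision. A recoverable severity makes the trend of that mechanism such a decision. If the mechanism is labelled, comparison with a tested severity is one as well. An unlabelled mechanism is recovered as an unnamed curve, and its physical name must come from other evidence, such as an inspection.

The results suggest an order for test planning. The flat core should be examined first. If it contains two or more mechanisms, Corollary~1(b) shows that guaranteed recovery of all severities requires all $K$ labels. This always happens when $p=K\geq2$, however strongly the signatures bend. Sensors should therefore be added, where possible, until $\dim V_J>|J|$ for every nonempty $J$.

Once the core is empty, a label set guarantees all severities exactly when it meets every exchangeable set. Corollary~2 removes mechanisms from consideration, and Corollaries~3 and~4 solve the selection problem in their models. For $K\geq2$, the least number of sensors with which recovery can be guaranteed without any test is exactly $K+1$.

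\section{Limitations and conclusions}

All results concern population laws. No finite-sample rate or stability bound is proved, and nearly flat signatures can be expected to require large samples. Hypothesis H2 is stronger than the spanning condition of \cite{BA}, which allows finitely many passive states. The signatures are assumed analytic, additive and independent of operating condition. The alternatives in Theorem~1 are constructed near the healthy state. A long severity range may exclude some of them, although by Proposition~1(a) it adds no ambiguity about a recoverable severity when the support has connected dense interior. The bound $(3q)^{2q}$ is not claimed to be sharp.

Within these limits the description is complete. A record has different explanations only through a flat core or an Abel exchange. Outside the core, infinitely many decompositions arise only from rational groups and Riccati pairs. In the absence of a core and of an exchange, passive operation determines every signature curve and every severity trend without a seeded-fault test.

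\section*{Appendix A. Split exchanges and proof of Theorem 2}

An exchange is \emph{split} if no irreducible component of $X$ contains both a $P_j$ and a $Q_i$. Then $X=Y\cup Y'$, where $H$ cuts out $\sum P_j$ on $Y$ and $\sum Q_i$ on $Y'$. Both curves have degree $m$.

\paragraph{Lemma A.1.}
A split exchange has the following properties.
\begin{enumerate}
\item[(a)] The curves $C_j$ belonging to a component of $Y$ of degree $d\geq2$ form a rational group.
\item[(b)] The curves belonging to two lines of $Y$ that meet at $[v_0]$ form a Riccati pair with this vector $v_0$.
\item[(c)] $\chi(\OO_Y)=\chi(\OO_{Y'})$.
\item[(d)] If the $C_j$ include no rational group and no Riccati pair, then $Y$ and $Y'$ each consist of $m$ disjoint lines. On each line $\omega$ has three simple poles, and each pole lies on a line of the other side.
\end{enumerate}

\paragraph{Proof.}
(a) A component of degree $d\geq1$ contains $d$ independent points of $H$ and is not inside $H$. It spans at least a $d$-dimensional projective space, so it is a rational normal curve. It is the only component through a real point, so it has a real parametrization $[v_0+tv_1+\dots+t^dv_d]$. Choose $t=\infty$ to be a smooth point of $X$ outside $H$. By Lemma~2, $\omega$ has no zeros, so $\omega=(\sum t^iv_i)\,dt/\rho(t)$ for a real polynomial $\rho$. Its order at infinity is $\deg\rho-d-2$, and this is zero. This proves (a). It also shows that $\omega$ has three poles on a line, counted with multiplicity.

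(b) Let the lines pass through $P_1=[a_1]$ and $P_2=[a_2]$. Their common point $[v_0]$ is real. It is singular on $X$, so it is not in $H$. On line $j$, Lemma~2 gives
\begin{equation}
\omega=(a_j+zv_0)\,\frac{dz}{\rho_j(z)},
\label{eq:line}
\end{equation}
where $\rho_j$ is a polynomial with $\rho_j(0)\neq0$. There is a pole at $z=\infty$, so $\deg\rho_j\leq2$. Let $\lambda_j$ be the coefficient of $z^2$. Apply to $\omega$ the linear form that vanishes on $H$ and equals $1$ on $v_0$. The result is a generator $\eta$ of $\omega_X$ at $[v_0]$, equal to $z\,dz/\rho_j$ on line $j$.

The differential equal to $dz/z$ on the first line, $-dz/z$ on the second and zero on other branches satisfies Eq.~\eqref{eq:res} at $[v_0]$. It is therefore $\varphi\eta$ for a holomorphic $\varphi$. On the two lines, $\varphi$ equals $\rho_1/z^2$ and $-\rho_2/z^2$. Evaluation at the common point gives $\lambda_1=-\lambda_2$. Integrating Eq.~\eqref{eq:line} gives the curve $ta_j+\phi_j(t)v_0$ with $dt=dz/\rho_j(z)$ and $\phi_j'=z$. Hence $\phi_j''=\rho_j(\phi_j')$, which is Eq.~\eqref{eq:riccati}.

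(c) By Eq.~\eqref{eq:res}, the sections of $\omega_X$ that vanish on $Y'$ are the sections of $\omega_Y$. Since $\omega_X\cong\OO_X(1)$, there is an exact sequence $0\to\omega_Y\to\OO_X(1)\to\OO_{Y'}(1)\to0$. Here $\chi(\OO_X(1))=m$, so $m=-\chi(\OO_Y)+\chi(\OO_{Y'})+m$.

(d) By (a) and (b), $Y$ consists of $m$ disjoint lines. By (c), $h^0(\OO_{Y'})\geq m$. So $Y'$ has at least $m$ connected components, and it too consists of $m$ disjoint lines. Each singular point of $X$ is then a crossing of one line from each side. The poles of $\omega$ are these nodes, and they are simple. \done

\paragraph{Rational groups are flexible.}
A real fractional linear change of $t$ preserves the form of Eq.~\eqref{eq:group}. After such a change and a rescaling of the $v_i$, the polynomial $\rho$ is monic of degree $d+2$. Let $R=\R[t]/(\rho)$, and let $\tau(y)$ be the coefficient of $t^{d+1}$ in the reduced form of $y\in R$. The pairing $\tau(yy')$ is nondegenerate, and $\ker\tau=\spn\{1,\dots,t^d\}$. The linear map $\Lambda y=\sum_{i=0}^d\tau(t^iy)v_i$ thus has kernel $\R1$.

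For real $s$ with $\rho(s)\neq0$, the inverse of $s-t$ in $R$ is the polynomial $(\rho(s)-\rho(t))/((s-t)\rho(s))$. Hence $\tau((s-t)^{-1})=1/\rho(s)$. Since $(t^i-s^i)/(s-t)\in\ker\tau$, it follows that $\tau(t^i(s-t)^{-1})=s^i/\rho(s)$ for $i\leq d$. The curves in Eq.~\eqref{eq:group} are therefore
\[
s\longmapsto\Lambda\log\bigl((s-t)(s_j-t)^{-1}\bigr),
\]
with the logarithm defined by its power series. Put $\zeta=\prod_j(s_j-t)$ and
\[
\Sigma=\{y\in R\text{ near }0:\ \tau(\zeta e^y)=0\}.
\]
Hypersurfaces of this form appear for nilpotent algebras in \cite{FK}. The set $\Sigma$ is a smooth hypersurface invariant under addition of small real constants, so $\Lambda\Sigma$ is smooth of dimension $d$. If $y$ is a sum of one logarithm for each $j$, then $\zeta e^y$ is a polynomial of degree $d$ in $t$, so $y\in\Sigma$. The tangents are independent by the Vandermonde determinant. Thus the curves sum to $\Lambda\Sigma$.

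Now take any $\hat t\in R$ near $t$. The hyperplane $\spn\{1,\dots,\hat t^{\,d}\}$ equals $\{y:\tau(\nu y)=0\}$ for a unit $\nu$ near $1$. It contains $\zeta/\nu$. Hence $\zeta/\nu$ is a nonzero real multiple of $\prod_j(\hat s_j-\hat t)$, with real $\hat s_j$ near $s_j$. By the same argument, the curves $s\mapsto\Lambda\log((s-\hat t)(\hat s_j-\hat t)^{-1})$ also sum to $\Lambda\Sigma$.

The first of these curves has initial direction $[\Lambda(\hat s_1-\hat t)^{-1}]$. This equals a prescribed direction $[\Lambda y_0]$ only if $\hat t=s-(\alpha y_0+\beta)^{-1}$ for some real $s,\alpha,\beta$. Such $\hat t$ form a null set, because $\dim R\geq4$. There are therefore uncountably many decompositions, and their directions accumulate at the given ones.

\paragraph{Riccati pairs are flexible.}
Adding multiples of $v_0$ to $v_1$ and $v_2$ arranges $\phi_j'(0)=0$ and preserves the form of Eq.~\eqref{eq:riccati}. Then $\beta_j\neq0$, since otherwise $\phi_j'\equiv0$. In coordinates $y_0v_0+y_1v_1+y_2v_2$, consider the plane quartic $y_1y_2G_\theta=0$, where
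\[
G_\theta=\lambda y_0^2+\alpha_1y_0y_1+\beta_1y_1^2-\alpha_2y_0y_2-\beta_2y_2^2+\theta y_1y_2 .
\]
For large real $\theta$, the line $y_0=0$ meets it in four distinct real points: $[v_1]$, $[v_2]$ and the roots of $\beta_1y_1^2+\theta y_1y_2-\beta_2y_2^2$. So the quartic is reduced and is smooth at these points. By adjunction, condition (b) of Definition~1 holds for the Poincar\'e residue
\[
\omega=\operatorname{Res}\,(y_0v_0+y_1v_1+y_2v_2)\,
\frac{y_1\,dy_2\wedge dy_0-y_2\,dy_1\wedge dy_0+y_0\,dy_1\wedge dy_2}{y_1y_2G_\theta}.
\]
On the lines $y_2=0$ and $y_1=0$ it equals
\[
\frac{(v_1+zv_0)\,dz}{\lambda z^2+\alpha_1z+\beta_1}
\qquad\text{and}\qquad
\frac{(v_2+zv_0)\,dz}{-\lambda z^2+\alpha_2z+\beta_2}.
\]
These integrate to the given pair. Each large $\theta$ thus gives an exchange. The new directions vary with $\theta$ and tend to $[v_1]$ and $[v_2]$ as $\theta\to\infty$.

\paragraph{Proof of Theorem 2.}
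By Theorem~1, deleting the labelled curves identifies $\TL$ with the set of decompositions of $\sum_{k\in U}C_k$. This subsystem has an empty flat core. So assume $L=\varnothing$ and $K=q$. The two constructions above prove the first assertion of (a) and the ``if'' part of (b).

\emph{The bound in (a).}
Suppose that no member contains either configuration. Take any finite collection of members, including the reference $\DD_0$. Choose a point of $M$ near $0$ that is general for every pair in the collection, and at which no second derivative of a signature lies in the tangent space $E$. Let $\Pi(\DD)\subset\PP E$ be the set of the $q$ tangent directions of $\DD$ at this point.

By Step~3, a direction shared by two members belongs to a block of size one. Each direction that occurs therefore determines its curve, and $\Pi(\DD)$ determines $\DD$. For a larger block $J$ we have $V_J\not\subseteq E$, so $V_J\cap E=E_J$. Hence the algebraic curves of the exchanges between $\DD$ and $\DD'$ meet the complexification of $\PP E$ exactly in the symmetric difference of $\Pi(\DD)$ and $\Pi(\DD')$.

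Sort the collection into at most $2^q$ classes according to $\Pi(\DD)\cap\Pi(\DD_0)$. Every exchange between members $\DD$ and $\DD'$ of one class is split. To see this, suppose that an irreducible component $Z$ contained points $P\in\Pi(\DD)\setminus\Pi(\DD')$ and $Q\in\Pi(\DD')\setminus\Pi(\DD)$. By the definition of the class, neither point lies in $\Pi(\DD_0)$. The curve determined by $P$ is therefore also exchanged between $\DD$ and $\DD_0$. The component $Z$ is the Zariski closure of its tangent directions, so $Z$ belongs to that exchange too. This forces $Q\in\Pi(\DD)\cup\Pi(\DD_0)$, a contradiction.

Fix $\DD$ in a class. By Lemma~A.1(d), each of its curves that is exchanged within the class has a line of tangent directions with three poles. By Eq.~\eqref{eq:pull}, these poles depend only on the curve. Any new direction in the class is the point where $\PP E$ meets a line joining two of these at most $3q$ poles. At most $q+\binom{3q}{2}\leq9q^2/2$ directions therefore occur in the class. The collection has at most $2^q(9q^2/2)^q=(3q)^{2q}$ members.

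\emph{The ``only if'' part of (b).}
Suppose that the reference contains neither configuration. Consider an exchange on a set $J$ of reference curves. Since $f_j''(0)\notin\col A$, the hyperplane $H$ is transversal to $X$ at each $P_j$. So no $Q_i$ is an initial direction of the reference. Both $H$ and the Zariski closure $Y_J$ of the tangent directions of these curves depend only on $J$. If the exchange is not split, some $Q_i$ lies in the finite set $Y_J\cap H$. If it is split, Lemma~A.1(d) places each $Q_i$ at the crossing of $H$ with a line joining two poles on $Y_J$. Every other member of $\TL$ thus has an initial direction in one fixed finite set that contains no reference direction. Such members cannot converge to the reference. \done

\section*{Appendix B. Proofs of the recovery results}

\paragraph{Corollary 1.}
Every member of $\TL$ satisfies Eq.~\eqref{eq:pos} for some passive law. Indeed, $DT(0)$ fixes $e_k$ for $k\in L$, and its $U\times U$ block is invertible. Choose $z_U>0$ whose image under that block has no zero entry. Reverse parameters of unlabelled alternative curves to make this image positive. Take $z_L>0$ large, so that $DT(0)z>0$. A short narrow cone about $z$ is then a suitable support. Also, if $T_i$ depends on $l_k$ alone, then Eq.~\eqref{eq:pos} and H2 make it increasing. Recovery is therefore guaranteed exactly when, for every member of $\TL$, some $T_i$ depends on $l_k$ alone.

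(a) The coordinates of $T$ belonging to nonflat curves are those of the projected systems. If $k$ is never exchanged, it always forms a block of size one. Otherwise, perform an exchange containing $k$. By Step~6, the block of $k$ has size at least two. Suppose that a nonflat $T_i$ depended on $l_k$ alone. Then $l_k$ would depend on $T_i$ alone, so $T^{ki'}=0$ for $i'\neq i$. Equation~\eqref{eq:key} would give $T_{i'k}=0$, making $(k,i)$ a block. A flat coordinate $T_i$ cannot depend on $l_k$ alone either, since it is nonconstant on $V_N\subseteq M$, where $l_k=0$.

(b) The case $U=\varnothing$ is immediate. If there is $j\in U\setminus\{k\}$, replace $f_j(t)$ by $f_j(t)-ta_k$. This is allowed by (ii) or (iii) of Theorem~1. To first order, $T_k=l_k+l_j$ and $T_i=l_i$ for $i\neq k$. So no coordinate depends on $l_k$ alone.

Let $U=\{k\}$. Only $T_k$ can depend on $l_k$ alone, since $T$ fixes the other axes. The nonflat severities are unchanged, so $\sum_{i\in N}f_i(l_i)=\sum_{i\in N}\tilde f_i(T_i)$. If $\dim V_{N\setminus\{k\}}=|N|-1$, apply a nonzero linear form on $V_N$ that vanishes on this subspace. The resulting equation expresses $T_k$ through $l_k$. Otherwise $\Sigma=\sum_{i\in N\setminus\{k\}}C_i$ is a hypersurface of $V_N$ that is not a hyperplane. Some vector $v$ is then tangent to $\Sigma$ at $0$ but not at all nearby points. Put $\tilde f_k(t)=f_k(t)+tv$. If $T_k=\psi(l_k)$, then $\psi'(0)=1$ and $y+f_k(t)-\tilde f_k(\psi(t))\in\Sigma$ for all $y\in\Sigma$. Differentiation at $t=0$ makes $v$ tangent at every $y$, a contradiction. \done

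\paragraph{Corollary 2.}
An exchange in Theorem~1 involves a set $J\subseteq U\setminus N$ with $|J|\geq2$ and $\dim\pi V_J\leq|J|+1$. Its tangent directions lie on a curve of degree $2|J|\leq2q$. By Eq.~\eqref{eq:exchange}, the tangent direction of each exchanged curve has nonzero derivative at $0$. Each listed condition contradicts one of these facts. \done

\paragraph{Corollary 3.}
The tangent directions of $C_j$ fill a line. On it, $df_j=(a_j+2tb_j)\,dt$ has its only pole at $[b_j]$. Let $J$ be exchangeable. Each of its lines meets $H$ once and transversally, so the exchange is split and $Y$ is the union of these lines. By Lemma~2, $[b_j]$ is the only singular point of $X$ on line $j$. Hence $Y$ is a disjoint union of bundles of concurrent lines, one for each distinct $[b_j]$.

The lines of a bundle meet $H$ in independent points. They therefore cross like coordinate axes, and each bundle has $\chi=1$. Each bundle meets $Y'$ only at its vertex, so connectedness of $X$ implies that $Y'$ is connected. By Lemma~A.1(c), the number of bundles is $\chi(\OO_{Y'})\leq1$. All $b_j$ with $j\in J$ are thus parallel.

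Conversely, let $b_j$ and $b_k$ be parallel. The vectors $a_j,a_k,b_k$ are independent because $N=\varnothing$. The two curves form a Riccati pair with $\lambda=0$, which is exchangeable by Appendix~A. Corollary~1(a) completes the proof. \done

\paragraph{Corollary 4.}
Here $\dim V_J=|J|+1$ for nonempty $J$, so $N=\varnothing$. The tangent directions of each curve fill a line through $[v]$. As in Corollary~3, every exchange is split. By Lemma~A.1(b) and its proof, any two mechanisms in an exchangeable set have opposite indices. Conversely, two mechanisms with opposite indices form a Riccati pair, which is exchangeable. An index is unique when it exists, because $\phi_k'$ is not constant. All severities are therefore guaranteed exactly when $U$ contains at most one mechanism of index $0$ and, for each $\lambda>0$, misses one of the indices $\pm\lambda$. This gives Eq.~\eqref{eq:labels}. \done

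\paragraph{Proposition 1.}
(a) Let $S$ be the closure of the connected open set $\Omega$. By H1, $T$ is analytic with invertible differential on $\Omega$. The identities $T_{ij}=0$, $j\neq k$, extend from points near $0$ to all of $\Omega$. Hence $T_{ik}$ never vanishes, and it is positive by Eq.~\eqref{eq:pos}. On each open cube in $\Omega$, $T_i$ is thus an increasing analytic function of $l_k$ on an interval. Join any two points of $\Omega$ by a chain of overlapping cubes. Each new interval meets the union of the previous ones in an interval. By the identity theorem, the functions glue to one increasing function. Continuity extends the conclusion to $S$.

(b) Let $\tilde f_i$ pass through $y=f_k(l_*)$. The argument of Step~1, applied at $y$, shows that $F$ and $\tilde F$ trace the same manifold germ $M_y$ there. Both $\sum_{j\neq k}C_j$ and $\sum_{j\neq i}\tilde C_j$ lie in $M\cap(M_y-y)$. The germs $M$ and $M_y-y$ have different tangent spaces at $0$, because $f_k'(l_*)\notin\col A$. Their intersection is therefore contained in a smooth germ of dimension $K-1$, and the two sums coincide. It follows that $\tilde C_i$ together with the curves $C_j$, $j\neq k$, is a decomposition of $M$. It shares $K-1$ curves with the reference. An exchange changes at least two curves, so Theorem~1 gives $\tilde C_i=C_k$. \done

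\end{document}
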